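# The Price of Standard Errors: Sharp Communication Bounds for Distributed Matrix Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Split-and-conquer estimators of a matrix factor model need one short message from each node, but their standard errors involve covariances between data stored on different nodes. We determine the resulting cost of inference in a Gaussian one-factor model. Coverage is required over a class of weakly dependent errors, and length is evaluated at white noise. When $s$ column nodes exchange $N$ bits, the shortest confidence interval for a row loading has, to second order, the expected length of Student's interval with $\nu$ degrees of freedom. With unlimited interaction $\nu=(4\ln 2)N/(s-1)$, and two rounds attain this value. With one round $\nu\approx0.5646N/(s-1)$. Storing the data a second time by rows lowers the cost exponentially for a single loading, but only by a factor of order $s$ for a comparison between row groups. The constants are the same for stationary and unit-root factors. The lower bounds rest on a sharp differential inequality for the Gaussian measure of product sets.

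## 1 Introduction

Factor models summarize a large panel by a few latent series while allowing weak dependence among the idiosyncratic components (Bai and Ng, 2002). Wang et al. (2019) introduced a version for matrix time series, and Yu et al. (2022) and Chen and Fan (2023) developed inference for its loadings. For data spread over several machines, Fan et al. (2019) analyzed averages of local principal subspaces, and Gao and Tsay (2023) proposed a hierarchical factor method.

Jiang, Li and Gao (2026), henceforth JLG, brought subspace averaging to the matrix model. They store the data twice: column nodes estimate the row loadings, and row nodes estimate the column loadings. Their Theorems 4 and 5 give asymptotic normality and a heteroskedasticity and autocorrelation consistent (HAC) variance estimator. That estimator multiplies residuals from different nodes at every date, so it cannot be computed from the messages their algorithm sends. The cross-node terms cannot be dropped, because correlations of order $1/q$ among $q$ columns already change the variance by a constant factor.

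This paper asks how well any distributed procedure can perform such inference. The answer is that bits act as degrees of freedom, at a rate that we compute exactly.

The closest earlier result is due to Hadar et al. (2019). They showed that two parties exchanging $N$ bits can estimate a Gaussian correlation with minimax squared error $(1+o(1))/(2N\ln2)$. Woodruff and Zhang (2012) proved that approximating the squared norm of a sum of $s$ worst-case vectors within a factor $1+\epsilon$ takes order $s/\epsilon^2$ bits, up to logarithms. Rahmani et al. (2025) obtained nearly optimal orders for feature-split covariance estimation, and Chen and Zhang (2026) found the order of communication needed for debiasing scores in regression. None of these results bounds the length of a confidence interval or gives a sharp constant for more than two parties. Our criterion follows the second-order comparisons of Hodges and Lehmann (1970). Student-type intervals for dependent data appear in Ibragimov and Müller (2010).

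We make three contributions. First, we find the exact second-order length of optimal intervals for any number of column nodes, with and without interaction. Second, we quantify what the second partition of JLG contributes to inference. Third, we prove an inequality that holds for each individual transcript of a multi-party protocol. It extends the bound of Hadar et al. to $s$ parties by a short argument. It also controls rare transcripts, which matter here because an interval may be very long or very short on an event of probability $1/\nu$. The inequality can be viewed as a sharp multi-party form of the correlation inequality of Chakrabarti and Regev (2012).

Section 2 describes the problem and the procedure, and Section 3 states the results. Section 4 treats unit roots, Section 5 evaluates the constants, and Section 6 concludes. Proofs are in Appendix A. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_{\mathsf F}$ for the Frobenius norm. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum. The vector of ones is $\mathbf 1$, the standard basis vectors are $\mathbf e_l$, and $[p]=\{1,\dots,p\}$. The standard normal density is $\phi$, and $\Psi(x)=\int_{-x}^x\phi$. The level $\alpha\in(0,1)$ is fixed, and $z$ solves $\Psi(z)=1-\alpha$.

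## 2 Model and Methodology

### 2.1 Model Setting

Consider the model of JLG with one row factor and one column factor,
$$\mathbf Y_t=\mathbf R F_t\mathbf C^\top+\mathbf E_t\in\mathbb R^{p\times q},\qquad t\in[T],$$
normalized by $\mathbf 1^\top\mathbf R=p$. Put $F=(F_1,\dots,F_T)$.

In the *single partition*, each of $s\ge2$ column nodes stores a block $\mathbf Y_{it}=\mathbf RF_t\mathbf C_i^\top+\mathbf E_{it}$ of $m=q/s$ columns at all dates. In the *double partition*, there are also $s_2\ge 2$ row nodes, each storing $p/s_2$ full rows. We label the rows so that rows 1 and 2 lie in different row groups $G_1$ and $G_2$.

The target is $\theta=\mathbf w^\top\mathbf R$, where
$$\mathbf w=\frac{\mathbf e_1-\mathbf 1/p}{\sqrt{1-1/p}}\quad\text{(a single loading)}\qquad\text{or}\qquad \mathbf w=\frac{\mathbf e_1-\mathbf e_2}{\sqrt2}\quad\text{(a contrast)}.$$
The first target is a known affine function of $R_1$. In both cases $\|\mathbf w\|=1$, $\|\mathbf w\|_1\le2$ and $\mathbf w^\top\mathbf 1=0$.

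### 2.2 Protocols and Excess Length

The nodes and the server share a random seed. In an *interactive protocol*, nodes write bits on a public board. The board and the seed determine who writes next, and each bit depends on the board, the seed and the writer's data. In a *one-round protocol*, each node writes one message that depends only on its data and the seed. At most $N$ bits are written on every input. The server then computes an interval $I$ from the transcript and the seed.

The interval is *honest* if it covers $\theta$ with probability at least $1-\alpha$ under every law in the class $\mathcal P$ of Section 3. Length is evaluated at the benchmark laws $P_\theta$, $|\theta|\le1/2$, under which $\mathbf R=\mathbf 1+\theta\mathbf w$, $\mathbf C=\mathbf 1$, and the errors are independent $N(0,1)$. An oracle that knows $F$, $\mathbf C$ and the error law has standard error
$$\sigma=(q\|F\|^2)^{-1/2}.$$
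Define the relative length and the excess length by
$$\ell=\frac{|I|}{2z\sigma},\qquad \mathcal E(I)=\sup_{|\theta|\le1/2}\mathbb E_\theta\,\ell-1 .$$
Let $\mathcal E^*$ be the infimum of $\mathcal E(I)$ over honest $N$-bit protocols of a given type. For comparison, Student's interval with $\nu$ degrees of freedom has excess length $z^2/(4\nu)+O(\nu^{-2})$.

### 2.3 Inference Procedure

We replace local PCA by a regression on cross-sectional averages, in the manner of Pesaran (2006). For a column block $i$, a set of rows $G$, and weights $\mathbf u$ supported in $G$, put $x_t=\mathbf Y_{it}^\top\mathbf 1_G/|G|$ and $y_t=\mathbf Y_{it}^\top\mathbf u$. Define
$$Q_i(G)=\sum_t\|x_t\|^2,\qquad \hat\beta_i(\mathbf u,G)=\frac{\sum_tx_t^\top y_t}{Q_i(G)},\qquad \hat\psi_{it}(\mathbf u,G)=\frac{x_t^\top(y_t-\hat\beta_ix_t)}{Q_i(G)}.$$
The point estimator is $\hat\theta=s^{-1}\sum_i\hat\beta_i(\mathbf w,[p])$.

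Let $\mathbf B$ be the $T\times T$ Bartlett matrix with entries $(1-|t-t'|/b)_+$, where $b=\lceil T^{c_1}\rceil$ for a small constant $c_1>0$. The Newey–West (1987) estimator of the variance of $\hat\theta$ has the form $\|\xi_1+\dots+\xi_d\|^2$, with one vector at each of $d$ nodes.

* In the single partition, $d=s$ and $\xi_i=s^{-1}\mathbf B^{1/2}\hat\psi_i(\mathbf w,[p])$.
* In the double partition, $d=1$ for a single loading and $d=2$ for a contrast, with
$$\xi_j=w_j\sqrt{Q_1(G_j)/Q_1([p])}\;s^{-1}\mathbf B^{1/2}\sum_i\hat\psi_i(\mathbf e_j,G_j).$$
The node storing row $j$ knows $\xi_j$ up to the factor $Q_1([p])^{-1/2}$, which the first column node supplies.

For $d\ge2$ we combine a Gaussian version of the sketch of Alon et al. (1999) with a Gaussian test channel, as in Zhang and Berger (1988). The channel is simulated by rejection sampling, as in Harsha et al. (2010).

**Algorithm 1.** Fix $\lambda\in(0,1)$ and an even integer $K$.

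1. The nodes post the scalars that determine $\hat\theta$, $Q_1([p])$ and $\hat\sigma_i=\|\xi_i\|$, $i\in[d]$.
2. Using a public $K\times T$ standard Gaussian matrix $\Gamma$, node $i$ forms $X_i=\Gamma\xi_i/\hat\sigma_i$. It transmits $W_i=\sqrt\lambda X_i+\sqrt{1-\lambda}Z_i$, where the $Z_i$ are independent $N(0,\mathbf I_K)$, by the method of Lemma 5.
3. Let $\langle\cdot,\cdot\rangle_h$, $h=1,2$, be the inner products over the two halves of $[K]$. Set
$$\hat v_h=\sum_i\hat\sigma_i^2+\frac2K\sum_{i\ne j}\hat\sigma_i\hat\sigma_j\times\begin{cases}\lambda^{-1}\langle W_i,W_j\rangle_h&\text{(one round)},\\ \lambda^{-1/2}\langle X_i,W_j\rangle_h&\text{(two rounds)}.\end{cases}$$
In the two-round version, node $i$ posts its own two sums over $j$.
4. The interval is centered at $\hat\theta$ and has half-length
$$H=z\sqrt{\frac{\hat v_1+\hat v_2}2}\left[1+\frac{1+z^2}8\Big(\frac{\hat v_1-\hat v_2}{\hat v_1+\hat v_2}\Big)^2+K^{-5/4}\right].$$
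Take $H=0$ unless both $\hat v_h$ are positive, and cap $H$ at $\ln T/\sqrt{sQ_1([p])}$.

Each posted scalar is clipped at $\pm(qT)^{20}$ and rounded to a multiple of $(qT)^{-20}$. The scalars take $O(s\ln(qT))$ bits in total.

## 3 Theoretical Properties

Fix $\kappa\ge2$ and $c_0\in(0,1/5]$. The class $\mathcal P$ consists of all laws that satisfy Assumption 1 and have a given factor law satisfying Assumption 2.

**Assumption 1.** (a) $R_l\in[1/2,2]$ and $\|\mathbf C_i\|^2/m\in[1/\kappa,\kappa]$ for all $l$ and $i$.

(b) The errors are centered, stationary, Gaussian and independent of $F$. Their joint covariance matrix has eigenvalues at least $1/\kappa$, and for all $(t,l,h)$,
$$\sum_{t',l',h'}(1+|t-t'|)\,|\mathrm{cov}(e_{t,lh},e_{t',l'h'})|\le\kappa .$$

**Assumption 2.** $F\neq0$ almost surely. With probability $1-O(T^{-c_0})$, we have $T/\kappa\le\|F\|^2\le T^3$ and $\max_tF_t^2\le T^{-c_0}\|F\|^2$.

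**Assumption 3.** As $T\to\infty$, we have $qT\le p^{2-c_0}$, $Ns_2=T^{o(1)}$ and $N/(s\ln(qT))\to\infty$.

Assumption 1 allows dependence across dates, rows and columns. Assumption 2 holds for a stationary Gaussian factor with unit variance and absolutely summable autocovariances. The first condition in Assumption 3 controls bias, as does the condition $\sqrt{mT}/p\to0$ in JLG. The last condition makes the cost of the point estimate negligible. The number of nodes may be fixed or may diverge.

The two types of protocol enter through the constant
$$\gamma=\begin{cases}2&\text{for interactive protocols},\\[2pt] \displaystyle\max_{0<\lambda<1}\frac{\lambda^2}{-\ln(1-\lambda)}=0.4072\ldots&\text{for one-round protocols}.\end{cases}$$

**Theorem 1.** *Under Assumptions 1–3, in the single partition and for either target,*
$$\mathcal E^*=(1+o(1))\frac{z^2}{4\nu},\qquad \nu=\frac{2\gamma N\ln2}{s-1}.$$
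*Two-round protocols attain the interactive value.*

**Theorem 2.** *Under Assumptions 1–3, the following hold in the double partition.*

*(a) For a single loading and large $T$, there is an honest one-round protocol with $O(s\ln(qT))$ bits and $\mathcal E(I)\le T^{-c}$, where $c>0$ is a constant.*

*(b) For a contrast,*
$$(1-o(1))\frac{\lfloor s^2/4\rfloor}{s^2}\cdot\frac{z^2}{8\gamma N\ln2}\;\le\;\mathcal E^*\;\le\;(1+o(1))\frac{z^2}{8\gamma N\ln 2}.$$

**Remark 1.** (i) The lower bounds apply to every estimator, including that of JLG. They hold even if $F$, $\mathbf C$ and $\sum_tF_t\mathbf Y_t$ are revealed to everyone for free. They use coverage at only two error laws, both serially independent.

(ii) The lower bound in Theorem 1 needs only $\nu\to\infty$ and $\nu=o(T^{c_0})$ in place of Assumption 3. For small $c$, excess length $T^{-c}$ therefore requires order $sT^c$ bits in the single partition, against $O(s\ln(qT))$ in the double partition. The gap is exponential when $q$ is polynomial in $T$. To obtain this gain, the standard error of a row loading must be computed at a *row* node, whereas JLG compute it from the column nodes.

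(iii) The two sides of Theorem 2(b) differ by a factor of 4 for even $s$, and by at most $9/2$ in general. Thus the second partition saves a factor of order $s$ for a contrast, and no more.

JLG estimate the variance of every row, and the next theorem shows that these costs add up. For $\boldsymbol\tau\in[-1/2,1/2]^p$, let $\mathbf R=\mathbf 1$ and $\mathbf C=\mathbf 1$, and take standard normal errors that are jointly Gaussian and independent across dates and rows. Within row $l$, let the correlation be zero inside a column block and $\tau_l/(q-m)$ between blocks. The least squares estimator of $R_l$ given $(F,\mathbf C)$ then has variance $\sigma^2(1+\tau_l)$.

**Theorem 3.** *In the single partition, for all $p,T,N$ and $0<\delta\le1/2$, every $N$-bit protocol satisfies*
$$\sup_{\boldsymbol\tau\in[-\delta,\delta]^p}\frac1p\sum_{l=1}^p\mathbb E(\hat\tau_l-\tau_l)^2\ge\left[\frac{\gamma N\ln2}{(1-\delta)^2\,p(s-1)}+\frac{\pi^2}{\delta^2}\right]^{-1}.$$

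**Remark 2.** Estimating all $p$ variances with relative squared error $O(1/T)$ thus requires order $pT$ bits per column node. For the point estimate, each column node in JLG sends only $p$ numbers.

## 4 Extension to Unit-Root Nonstationary Time Series

A unit root reduces $\sigma$ from order $(qT)^{-1/2}$ to order $(qT^2)^{-1/2}$. It does not change the relative cost of inference.

**Assumption 4.** $F_0=0$, and the increments $F_t-F_{t-1}$ form a centered stationary Gaussian process with absolutely summable autocovariances and positive long-run variance.

**Theorem 4.** *Theorems 1 and 2 hold with Assumption 4 in place of Assumption 2, with the same procedures and the same constants.*

In particular, the nodes need not know whether the factor is stationary.

## 5 Numerical Results

Table 1 evaluates the leading terms of Theorems 1 and 2; it does not report a simulation. We take $\alpha=0.05$, $s=5$ and an excess length of $0.1\%$, which corresponds to $\nu\approx960$. The $O(s\ln(qT))$ bits for scalars are excluded.

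**Table 1.** Total number of bits, to leading order.

| Storage and target | One round | Interactive |
|---|---|---|
| Single partition, either target | 6800 | 1390 |
| Double partition, contrast | 410 to 1700 | 83 to 350 |
| Double partition, single loading | scalars only | scalars only |

In the single partition, a second round saves a factor of about $4.91$. Further rounds save nothing to leading order.

## 6 Concluding Remarks

Dependence across nodes imposes a studentization penalty that depends on the number of bits per node and does not shrink with the length of the series. A second partition removes this penalty for a single loading but not for comparisons between row groups.

The sharp constants were proved for one factor, Gaussian errors and equal blocks, with length measured at white noise. The coding step that attains them takes time exponential in $K$. The exact constant in Theorem 2(b) remains open.

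## References

Alon, N., Matias, Y. and Szegedy, M. (1999). The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.* 58.

Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. *Econometrica* 70.

Chakrabarti, A. and Regev, O. (2012). An optimal lower bound on the communication complexity of gap-Hamming-distance. *SIAM J. Comput.* 41.

Chen, E. Y. and Fan, J. (2023). Statistical inference for high-dimensional matrix-variate factor models. *JASA* 118.

Chen, Z. and Zhang, W. (2026). Scalable estimation and inference for feature-distributed high-dimensional data. arXiv:2612.12417.

Fan, J., Wang, D., Wang, K. and Zhu, Z. (2019). Distributed estimation of principal eigenspaces. *Ann. Statist.* 47.

Gao, Z. and Tsay, R. S. (2023). Divide-and-conquer: a distributed hierarchical factor approach to modeling large-scale time series data. *JASA* 118.

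Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1.

Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. *STOC*; arXiv:1901.09100.

Harsha, P., Jain, R., McAllester, D. and Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Inf. Theory* 56.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* 41.

Ibragimov, R. and Müller, U. K. (2010). t-statistic based correlation and heterogeneity robust inference. *J. Bus. Econ. Statist.* 28.

Jiang, H., Li, Y. and Gao, Z. (2026). Split-and-conquer: distributed factor modeling for high-dimensional matrix-variate time series. arXiv:2601.11091.

Newey, W. K. and West, K. D. (1987). A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. *Econometrica* 55.

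Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. *Econometrica* 74.

Rahmani, M. R., Yassaee, M. H. and Aref, M. R. (2025). Fundamental limits of distributed covariance matrix estimation via a conditional strong data processing inequality. arXiv:2507.16953.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. *J. Econometrics* 208.

Woodruff, D. P. and Zhang, Q. (2012). Tight bounds for distributed functional monitoring. *STOC*; arXiv:1112.5153.

Yu, L., He, Y., Kong, X. and Zhang, X. (2022). Projected estimation for large-dimensional matrix factor models. *J. Econometrics* 229.

Zhang, Z. and Berger, T. (1988). Estimation via compressed information. *IEEE Trans. Inf. Theory* 34.

## Appendix A: Proof of Theorems

We use throughout the bounded, strictly concave function
$$g(\ell)=\frac{\Psi(z\ell)-\Psi(z)}{2z\phi(z)},\quad \ell\ge0,\qquad g(1)=0,\quad g'(1)=1,\quad g''(1)=-z^2 .$$

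### A.1 Propositions and lemmas for the lower bounds

Let $d\geq2$, and let $\mathcal N_\rho$ be the law of centered, jointly Gaussian vectors $X_1,\dots,X_d\in\mathbb R^n$ with covariances $\mathbf I$ and cross-covariances $\rho\mathbf I$. The $\rho$-derivatives of its density are locally uniformly integrable, which justifies the differentiations below.

Suppose that player $i$ holds $X_i$ and the seed is fixed. An $N$-bit protocol then has at most $2^N$ transcripts, and the inputs that produce a given transcript form a product set. Transcripts of probability zero are discarded. Put
$$J=\frac{\gamma N\ln2}{d-1}.$$

**Lemma 1.** *Let $f(x)=\prod_if_i(x_i)$ with $0\le f_i\le1$, not almost everywhere zero, and let $\Lambda(\rho)=-\ln\int f\,d\mathcal N_\rho$. Let $D$ be the relative entropy of the tilted law $e^{\Lambda(0)}f\,d\mathcal N_0$ with respect to $\mathcal N_0$.*

*(a) $\Lambda''(0)+2(d-2)\Lambda'(0)\le2(d-1)D\le2(d-1)\Lambda(0)$.*

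*(b) If $0<a\le1-(d-1)|\rho|$, then $a^2\Lambda''(\rho)+2(d-2)a\Lambda'(\rho)\le2(d-1)\Lambda(\rho)$.*

*Proof.* (a) Under the tilted law the $X_i$ are independent, with means $\mu_i$ and positive definite covariances $V_i$. Let $\Phi(y)=\int f(x+y)\,d\mathcal N_0(x)$. Then $\ln\Phi$ is a sum of functions of the separate $y_i$, with gradients $\mu_i$ and Hessians $H_i=V_i-\mathbf I$ at zero.

On the Gaussian density, $\partial_\rho$ acts as $\mathcal D=\sum_{i<j}\nabla_i\cdot\nabla_j$. The first two derivatives of $e^{-\Lambda}$ at zero are therefore $\mathcal D\Phi(0)$ and $\mathcal D^2\Phi(0)$. With $S=\sum_{i<j}\nabla_i\ln\Phi\cdot\nabla_j\ln\Phi$, the product rule gives
$$\mathcal D\Phi=S\Phi,\qquad \mathcal D^2\Phi=\Big(S^2+\mathcal DS+\sum_{i\ne j}\nabla_iS\cdot\nabla_j\ln\Phi\Big)\Phi .$$
Writing $\mu_{-i}=\sum_{j\ne i}\mu_j$, we obtain
$$-\Lambda'(0)=\sum_{i<j}\mu_i^\top\mu_j,\qquad-\Lambda''(0)=\sum_{i<j}\mathrm{tr}(H_iH_j)+\sum_i\mu_{-i}^\top H_i\mu_{-i}.\tag{A1}$$

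Let $\delta_i=\mathrm{tr}V_i-n-\ln\det V_i$. The eigenvalues of $V_iV_j$ are positive and $x\ge1+\ln x$, so $\mathrm{tr}(V_iV_j)\ge n+\ln\det V_i+\ln\det V_j$. Equivalently,
$$\mathrm{tr}(H_iH_j)\ge-\delta_i-\delta_j .$$
Since $H_i\succeq-\mathbf I$,
$$\sum_i\mu_{-i}^\top H_i\mu_{-i}\ge-\sum_i\|\mu_{-i}\|^2=-(d-1)\sum_i\|\mu_i\|^2+2(d-2)\Lambda'(0).$$
Hence $\Lambda''(0)+2(d-2)\Lambda'(0)\le(d-1)\sum_i(\delta_i+\|\mu_i\|^2)$. Gaussian laws maximize entropy for a given covariance, so the last sum is at most $2D$. Finally, $D\le\Lambda(0)$ because $f\le1$.

(b) We shift the correlation by common randomness, a device used by Hadar et al. (2019). The covariance of $\mathcal N_\rho$ minus $a\mathbf I$ is positive semidefinite. Let $\Xi$ be a centered Gaussian vector with this covariance. If $X'\sim\mathcal N_\epsilon$ is independent of $\Xi$, then
$$\Xi+\sqrt aX'\sim\mathcal N_{\rho+a\epsilon}.\tag{A2}$$
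Thus $e^{-\Lambda(\rho+a\epsilon)}=\mathbb Ee^{-\Lambda_\Xi(\epsilon)}$, where $\Lambda_\Xi$ corresponds to the product function $f(\Xi+\sqrt a\,\cdot)$. Let a star denote the law of $\Xi$ tilted by $e^{-\Lambda_\Xi(0)}$. Then
$$a\Lambda'(\rho)=\mathbb E^*\Lambda_\Xi'(0),\qquad a^2\Lambda''(\rho)=\mathbb E^*\Lambda''_\Xi(0)-\mathrm{var}^*\Lambda'_\Xi(0).$$
Concavity of $-x\ln x$ gives $\mathbb E^*\Lambda_\Xi(0)\le\Lambda(\rho)$. Averaging (a) proves (b). ∎

**Lemma 2.** *Let $X^{(l)}\sim\mathcal N_{\tau_l/(d-1)}$, $l\in[p]$, be independent, with $|\tau_l|\le\delta\le1/2$. Player $i$ holds all the $X_i^{(l)}$. Given the seed, the Fisher informations $J_l$ of the transcript about $\tau_l$ satisfy $\sum_lJ_l\le J/(1-\delta)^2$.*

*Proof.* First let all $\tau_l=0$, and fix the seed. Write $\Pi$ for the transcript and $\mathsf I$ for mutual information in nats. The Fisher information about $\rho=\tau_l/(d-1)$ is $(d-1)^2J_l$.

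For each transcript $\pi$, the function $f(x)=P(\Pi=\pi\mid X^{(l)}=x)$ is a product. Averaged over $\pi$, the quantities $\Lambda'(0)$, $\Lambda''(0)$ and $D$ become $0$, $(d-1)^2J_l$ and $\mathsf I(\Pi;X^{(l)})$, respectively. Lemma 1(a) therefore gives, with $\gamma=2$,
$$(d-1)J_l\le\gamma\,\mathsf I(\Pi;X^{(l)}).\tag{A3}$$

In one round, let $\Pi_i$ be the message of player $i$. The vectors $\mu_i=\mathbb E(X_i^{(l)}\mid\Pi_i)$ are independent and centered, with covariances $S_i$, say. By (A1),
$$(d-1)^2J_l=\sum_{i<j}\mathrm{tr}(S_iS_j)\le\frac{d-1}2\sum_i\mathrm{tr}S_i^2 .$$
The residual $X_i^{(l)}-\mu_i$ has covariance $\mathbf I-S_i$. The maximum entropy bound and the definition of $\gamma$ give
$$\mathsf I(\Pi_i;X_i^{(l)})\ge-\tfrac12\ln\det(\mathbf I-S_i)\ge\mathrm{tr}S_i^2/(2\gamma).$$
These mutual informations sum to $\mathsf I(\Pi;X^{(l)})$, so (A3) holds with the one-round constant.

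By independence, $\sum_l\mathsf I(\Pi;X^{(l)})$ is at most the entropy of $\Pi$, which is at most $N\ln2$. Hence $\sum_lJ_l\le J$ at zero. For general $\tau_l$, apply (A2) to each $l$ with $a=1-\delta$, and add the vectors $\Xi$ to the seed. Revealing them can only increase Fisher information, and the change of parameter contributes the factor $a^{-2}$. ∎

**Lemma 3.** *Let $\mathsf E_\tau$ refer to inputs with law $\mathcal N_{\tau/(d-1)}$. Suppose that $J\to\infty$ and $\bar\tau=O(1/J)$. If $h$ is a uniformly bounded function of the seed and the transcript with $\mathsf E_0|h|=O(1/J)$, then*
$$\sup_{0\le\tau\le\bar\tau}|\mathsf E_\tau h-\mathsf E_0h|=o(1/J).$$

*Proof.* We may assume $0\le h\le1$. Fix the seed and a transcript $\pi$, and regard $\Lambda=-\ln P_\tau(\pi)\ge0$ as a function of $\tau\in[-1/2,1/2]$. Lemma 1(b) with $a=1/2$ gives
$$\Lambda_{\tau\tau}+b_0\Lambda_\tau\le\frac{8\Lambda}{d-1},\qquad b_0=\frac{4(d-2)}{d-1}\in[0,4].$$
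In the variable $y=\int_0^\tau e^{-b_0x}dx$, this implies $\Lambda_{yy}\le k^2\Lambda$ with $k^2=8e^4/(d-1)$.

Take $\tau',\tau\in[0,\bar\tau]$ at $y$-distance $\Delta=O(1/J)$. Let $\tau''$ lie beyond $\tau$, at $y$-distance $L=J^{-1/2}$ from $\tau'$. Compare $\Lambda$ with the solution of $u_{yy}=k^2u$ that has the same values at $\tau'$ and $\tau''$. The difference $\Lambda-u$ cannot have a negative interior minimum, so
$$P_\tau(\pi)\le P_{\tau'}(\pi)^{A}P_{\tau''}(\pi)^{A'},\qquad A=\frac{\sinh k(L-\Delta)}{\sinh kL},\quad A'=\frac{\sinh k\Delta}{\sinh kL}.$$
Here $A'\le\Delta/L$, and
$$0\le1-A-A'=1-\frac{\cosh k(L/2-\Delta)}{\cosh(kL/2)}\le\frac{k^2\Delta L}2 .$$
Since $Nk^2=O(J)$, both $1-A$ and $N(1-A-A')$ are $O(J^{-1/2})$.

Apply Hölder's inequality over the at most $2^N$ transcripts, and then Jensen's inequality over the seed. This yields
$$\mathsf E_\tau h\le2^{N(1-A-A')}(\mathsf E_{\tau'}h)^A\le e^{\epsilon}(\mathsf E_{\tau'}h)^{1-\epsilon},\qquad\epsilon=O(J^{-1/2}).$$
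Because $J^\epsilon\to1$, the right side equals $\mathsf E_{\tau'}h+o(1/J)$ whenever $\mathsf E_{\tau'}h=O(1/J)$. Use this first with $\tau'=0$, and then with the two points exchanged. ∎

**Proposition 1.** *Identify $p\times q$ matrices with vectors. Let $A_1,\dots,A_d$ be unit vectors with disjoint supports, such that the cells stored at any node meet at most one support. Put*
$$A_0=\mathbf w\mathbf 1^\top/\sqrt q,\qquad \mathbf M=\frac1{d-1}\sum_{i\ne j\in[d]}A_iA_j^\top,\qquad\beta_*=A_0^\top\mathbf MA_0 .$$
*Suppose that $\|\mathbf M\|_1\le2$, $\beta_*\ge1/3$, $J\to\infty$ and $J=o(T^{c_0})$. Under Assumptions 1 and 2, every honest $N$-bit protocol satisfies $\mathcal E(I)\ge(1-o(1))\beta_*^2z^2/(8J)$.*

*Proof.* We may assume $\mathcal E(I)\le z^2/J$.

*Step 1: reduction to $d$ players.* Take $\mathbf R=\mathbf 1+\theta\mathbf w$, $\mathbf C=\mathbf 1$, and serially independent errors with covariance $\mathbf I+\tau\mathbf M$. We have $\|\mathbf M\|=1$ and $\|\mathbf M\|_{\mathsf F}^2\le2$. These laws lie in $\mathcal P$ for $|\theta|,|\tau|\le1/2$.

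Rotate the time axis by an orthogonal matrix with first row $F^\top/\|F\|$, and call the rotated data $\tilde{\mathbf Y}_t$. Given $F$, the rotated errors have the original law, and
$$\tilde{\mathbf Y}_1-\|F\|\mathbf 1\mathbf 1^\top=(\theta/\sigma)A_0+\tilde{\mathbf E}_1,\qquad\tilde{\mathbf Y}_t=\tilde{\mathbf E}_t\quad(t\ge2).$$
Let $x$ be the component of the first expression along $A_0$, and let $U$ be its orthogonal component. Put $X_i=(A_i^\top\tilde{\mathbf Y}_t)_{t\ge2}$.

Reveal to everyone $F$, $x$, $U$, and the components of $\tilde{\mathbf Y}_t$, $t\ge2$, orthogonal to $A_1,\dots,A_d$. The last components have a law free of $(\theta,\tau)$. The vector $X\sim\mathcal N_{\tau/(d-1)}$ is independent of all the revealed variables. Each node's data are a function of these variables and at most one $X_i$. We therefore have a $d$-player protocol of the same type.

Given $(F,U)$, the variable $x-\theta/\sigma$ is normal, with a law free of $\theta$ and variance
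$$v_\tau=\{A_0^\top(\mathbf I+\tau\mathbf M)^{-1}A_0\}^{-1}=1+\beta_*\tau+O(\tau^2).$$

*Step 2: removing $\theta$.* Let $\mathsf E'_\tau$ refer to the experiment in which, given $F$, the variable $x$ is uniform on $[-1/(2\sigma),1/(2\sigma)]$ and independent of the rest. Let $\mathsf E_\tau$ refer to the same experiment with $U$ drawn from its law at $\tau=0$. Under $\mathsf E_\tau$ the revealed variables are an ordinary seed, so Lemmas 2 and 3 apply.

The $\chi^2$-divergence between the two laws of $U$ is at most $\det(\mathbf I-\tau^2\mathbf M^2)^{-1/2}-1=O(\tau^2)$. Hence, for bounded $h$,
$$|\mathsf E'_\tau h-\mathsf E_\tau h|=O\big(\tau\sqrt{\mathsf E_\tau h^2}\big).\tag{A4}$$

Give $\theta$ the uniform prior on $[-1/2,1/2]$, so that $\theta/\sigma$ has density at most $\sigma$ given $F$. The event $|x|>1/(2\sigma)$ has probability $O(\mathbb E\min(1,\sigma))=o(1/J)$. On its complement, integrate over $\theta$ first. A normal law with variance $v_\tau$ gives mass at most $\Psi(z\ell/\sqrt{v_\tau})$ to an interval of length $2z\ell$. Honesty therefore implies
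$$\mathsf E'_\tau\,g(\ell/\sqrt{v_\tau})\ge-o(1/J).\tag{A5}$$

At $\tau=0$, the prior mixture is within $O(\mathbb E\min(1,\sigma))$ of the experiment $\mathsf E_0$ in total variation. Put $r(\ell)=\min\{\ell,2+g(\infty)\}-1-g(\ell)$. Since $g+r$ is bounded and at most $\ell-1$,
$$\mathcal E(I)\ge\mathsf E_0g+\mathsf E_0r-o(1/J),\tag{A6}$$
where the argument $\ell$ is suppressed.

Concavity of $g$ gives $r\ge c\min\{1,(\ell-1)^2\}$ for some $c>0$, and $r/g^2\to z^2/2$ as $\ell\to1$. Combining (A6) with (A5) at $\tau=0$ gives
$$\mathsf E_0\min\{1,(\ell-1)^2\}=O(1/J).\tag{A7}$$

*Step 3: the interval must respond to $\tau$.* Fix $z_0\in(0,z)$ and set $\bar\tau=\beta_*z_0^2/(2J)$. By (A7), Lemma 3 and (A4), we have $\mathsf E_{\bar\tau}g^2=O(1/J)$, and $\ell\to1$ in probability under $\mathsf E'_{\bar\tau}$. Uniformly in $\ell$,
$$g(\ell/\sqrt{v_{\bar\tau}})=g(\ell)-\tfrac12\beta_*\bar\tau\,\ell g'(\ell)+O(\bar\tau^2).$$
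The function $\ell g'(\ell)$ is bounded, continuous and equal to one at $\ell=1$. So (A4) and (A5) give
$$\mathsf E_{\bar\tau}g\ge\beta_*\bar\tau/2-o(1/J).\tag{A8}$$

*Step 4: the cost of responding.* Choose $\delta>0$ such that $r\ge z_0^2g^2/2$ when $|\ell-1|\le\delta$. Let $g_1=g\,1\{|\ell-1|\le\delta\}$ and $V=\mathsf E_0g_1^2$. By (A7), Lemma 3 applies to both $g-g_1$ and $g_1^2$. The Cauchy–Schwarz inequality and Lemma 2 then give, uniformly on $[0,\bar\tau]$,
$$|\partial_\tau\mathsf E_\tau g_1|\le\frac{\sqrt{J\,\mathsf E_\tau g_1^2}}{1-\bar\tau}=\sqrt{JV}+o(1).$$
Therefore $\mathsf E_{\bar\tau}g\le\mathsf E_0g+\bar\tau\sqrt{JV}+o(1/J)$. With (A6) and (A8),
$$\mathcal E(I)+o(1/J)\ge\frac{\beta_*\bar\tau}2-\bar\tau\sqrt{JV}+\frac{z_0^2V}2\ge\frac{\beta_*\bar\tau}2-\frac{\bar\tau^2J}{2z_0^2}=\frac{\beta_*^2z_0^2}{8J}.$$
Let $z_0\uparrow z$. ∎

### A.2 Propositions and lemmas for the upper bounds

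Assumptions 1–3 are in force. We condition on a path $F$ satisfying the inequalities of Assumption 2.

Call a variable *negligible* if, for some $c>0$, it exceeds $T^{-c}$ in absolute value with probability $O(T^{-c})$, uniformly over these paths and over $\mathcal P$. Negligibility is preserved by sums and maxima of $T^{o(1)}$ terms with a common $c$. It is also preserved by multiplication by a variable with second moment $T^{o(1)}$. Note that $s\le N=T^{o(1)}$.

**Lemma 4.** *There are a matrix $\Omega$ with eigenvalues of order $\sigma^2/d$ and a standard normal function $\zeta$ of the data such that, with $v=\mathbf 1^\top\Omega\mathbf 1$, the variables*
$$\frac{\hat\theta-\theta}{\sqrt v}-\zeta,\qquad\max_{i,j}\frac{|\xi_i^\top\xi_j-\Omega_{ij}|}v,\qquad\frac{Q_1([p])}{\|F\|^2\|\mathbf C_1\|^2}-1$$
*are negligible. Under $P_\theta$, we have $\Omega=(\sigma^2/d)\mathbf I$ if $d\ge2$, and $\Omega=(1-1/p)\sigma^2$ if $d=1$.*

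*Proof.* For centered, jointly Gaussian vectors $a,a'$ and any matrix $M$,
$$\mathrm{var}(a^\top Ma')\le2\|M\|_{\mathsf F}^2\,\|\mathrm{cov}(a)\|\,\|\mathrm{cov}(a')\|.\tag{A9}$$

Fix one of the regressions $(i,\mathbf u,G)$ of Section 2.3. Let $\bar R_G$ be the mean loading in $G$, and let $\beta=\mathbf u^\top\mathbf R/\bar R_G=O(1)$. Write $x_t=f_t+\bar e_t$ and $y_t=\beta f_t+e_t$, where $f_t=\bar R_GF_t\mathbf C_i$. Omitting $t$ denotes stacking over dates.

We have $mT=O(\|f\|^2)$. By Assumption 1, $\|\mathrm{cov}(e)\|=O(1)$ and $\|\mathrm{cov}(\bar e)\|=O(1/|G|)$. Since $\|\mathbf u\|_1\le2$, we also have $\mathbb E\bar e_t^\top e_t=O(m/|G|)$. Put
$$r_t=-\beta f_t^\top\bar e_t+\bar e_t^\top(e_t-\beta\bar e_t).$$
By (A9) and Assumption 3,
$$\frac{\mathbb E\|\bar e\|^2+\mathbb E\sum_tr_t^2+\mathbb E(\sum_tr_t)^2}{\|f\|^2}=O\Big(\frac1{|G|}+\frac{mT}{|G|^2}\Big)=O(T^{-c}).$$
Thus $Q/\|f\|^2-1$ is negligible. So is
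$$\sum_t\|x_t\|^4/Q^2\le2\big(\max_t\|f_t\|^2+\|\bar e\|^2\big)/Q .$$

Now use the identities
$$Q(\hat\beta-\beta)=f^\top e+\sum_tr_t,\qquad Q\hat\psi_{it}=f_t^\top e_t+r_t-(\hat\beta-\beta)\|x_t\|^2,$$
together with $\mathbb E(f^\top e)^2+\mathbb E\sum_t(f_t^\top e_t)^2=O(\|f\|^2)$ and $\|f\|^{-1}=O(\sqrt s\,\sigma)$. With
$$\psi_{it}(\mathbf u)=\frac{F_t\,\mathbf u^\top\mathbf E_{it}\mathbf C_i}{\|F\|^2\|\mathbf C_i\|^2},$$
they show that
$$\sigma^{-1}\Big(\hat\beta-\beta-\sum_t\psi_{it}/\bar R_G\Big)\quad\text{and}\quad\sigma^{-1}\|\hat\psi_i-\psi_i/\bar R_G\|\quad\text{are negligible.}\tag{A10}$$
The exponents so far depend only on $c_0$. Since $0\preceq\mathbf B\preceq b\mathbf I$, the second statement survives multiplication by $\mathbf B^{1/2}$ if $c_1$ is small enough.

Next consider $\psi_i(\mathbf u)^\top\mathbf B\psi_j(\mathbf u')$. We have $|1-\mathbf B_{tt'}|\le|t-t'|/b$, and the matrix with entries $|t-t'|\,|\mathrm{cov}(e_{t,lh},e_{t',l'h'})|$ has norm at most $\kappa$. Hence the mean of this form differs from $\mathrm{cov}(\sum_t\psi_{it}(\mathbf u),\sum_t\psi_{jt}(\mathbf u'))$ by $O(s\sigma^2/b)$. By (A9) and
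$$\sum_{|t-t'|<b}F_t^2F_{t'}^2\le2bT^{-c_0}\|F\|^4,$$
its variance is $O(s^2\sigma^4bT^{-c_0})$. After division by $\sigma^2$, both errors are negligible for $c_1<c_0$.

In the single partition, let $\Omega$ be the covariance matrix of the variables $s^{-1}\sum_t\psi_{it}(\mathbf w)$, $i\in[s]$. In the double partition, use $w_js^{-1}\sum_{i,t}\psi_{it}(\mathbf e_j)$, $j\in[d]$, and note that $\sqrt{Q_1(G_j)/Q_1([p])}-\bar R_{G_j}$ is negligible. In each case the variables are linear forms in the errors, with orthogonal coefficient vectors of squared norm of order $\sigma^2/d$. This proves the claims about $\Omega$.

Let $\zeta$ be the sum of these variables divided by $\sqrt v$. The claim about $\hat\theta$ follows from (A10). When $d=1$, we also use $\|\mathbf w-w_1\mathbf e_1\|=p^{-1/2}$. ∎

**Lemma 5.** *Fix $\lambda\in(0,1)$ and $\eta>0$, and let $L_\lambda=-\ln(1-\lambda)$. A node holding $X\sim N(0,\mathbf I_K)$ can send $K(L_\lambda/2+\eta)/\ln2+O(\ln K)$ bits that specify a vector with the following property. Under a suitable coupling, it equals $W=\sqrt\lambda X+\sqrt{1-\lambda}Z$ with probability $1-O(e^{-cK})$, where $Z\sim N(0,\mathbf I_K)$ is independent of $X$.*

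*Proof.* Let $\varphi_x$ be the density of $N(\sqrt\lambda x,(1-\lambda)\mathbf I)$ with respect to $N(0,\mathbf I)$, and put $M=e^{K(L_\lambda/2+\eta)}$. The seed lists $\lceil KM\rceil$ independent standard Gaussian vectors. The node accepts each with probability $\min(1,\varphi_x/M)$. It sends the first accepted index, or 1 if there is none.

Let $a=\int\min(\varphi_x,M)\,dN(0,\mathbf I)\le1$. The selected vector has density at least
$$\min(\varphi_x,M)\,\frac{1-e^{-Ka}}a\ge\min(\varphi_x,M)(1-e^{-K}).$$
The coupling therefore fails with probability at most $e^{-K}+P(\varphi_X(W)>M)$. Finally,
$$\ln\varphi_X(W)=\tfrac12\big(KL_\lambda+\|W\|^2-\|Z\|^2\big),$$
and both squared norms are $\chi^2_K$. The last probability is thus $O(e^{-cK})$. ∎

**Proposition 2.** *If $d\ge2$, then $\mathcal E^*\le(1+o(1))z^2/(8J)$. Two rounds suffice in the interactive case.*

*Proof.* Fix $\lambda$ and $\eta$, and run Algorithm 1 with the largest even $K$ that fits the budget. Then
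$$K=(1+o(1))\frac{2N\ln2}{d(L_\lambda+2\eta)},\qquad K/\ln T\to\infty,\qquad K=T^{o(1)}.$$
With independent lists, all $d$ couplings in Lemma 5 succeed with probability $1-O(1/T)$. Rounding has a negligible relative effect, because $(qT^3)^{-1}\le\sigma^2\le1$.

Given the data, the $K$ rows of $(X_1,\dots,X_d)$ are independent $N(0,\hat P)$, where $\hat P$ is the correlation matrix of $(\xi_i^\top\xi_j)$. Represent them as $\hat P^{1/2}$ times standard Gaussian vectors independent of the data. Now replace $\hat P$ by the correlation matrix $P$ of $\Omega$, and replace $\hat\sigma_i$ by $\sqrt{\Omega_{ii}}$. By Lemma 4 and the bound $\|\hat P^{1/2}-P^{1/2}\|\le\|\hat P-P\|^{1/2}$, this changes $\hat v_h/v$ by a negligible amount.

Call the resulting ratios $1+\Delta_h$. The variables $\Delta_1,\Delta_2,\zeta$ are independent. Each $\Delta_h$ is an average of $K/2$ independent centered Gaussian quadratic forms with a common variance $\omega$.

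To bound $\omega$, put $\varsigma_i=\sqrt{\Omega_{ii}/v}$. Before centering, the two-round form for coordinate $k$ is
$$\lambda^{-1/2}\Big\{\sum_i\varsigma_iX_{ik}\sum_j\varsigma_jW_{jk}-\sum_i\varsigma_i^2X_{ik}W_{ik}\Big\}.$$
The one-round form has $\lambda^{-1/2}W$ in place of $X$. Since $\sum_i\varsigma_i^2=O(1)$ and $\mathrm{var}(\sum_i\varsigma_iX_{ik})=1$, we have $\omega=O(1)$. Gaussian hypercontractivity gives $\mathbb E|\Delta_h|^j=O(K^{-j/2})$ for each fixed $j$.

In particular, $\max_h|\Delta_h|\le1/2$ with probability $1-O(K^{-6})$. On this event, let $\ell_0$ be the uncapped value of $H/(z\sqrt v)$ computed from $v(1+\Delta_h)$. Set $\ell_0=1$ elsewhere. The variables $\Delta_\pm=(\Delta_1\pm\Delta_2)/2$ have variance $\omega/K$, and
$$\ell_0=1+\frac{\Delta_+}2-\frac{\Delta_+^2}8+\frac{1+z^2}8\Delta_-^2+K^{-5/4}+\text{remainder},$$
where the remainder is $O(K^{-3/2})$ in $L^3$. Hence
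$$\mathbb E(\ell_0-1)=\frac{z^2\omega}{8K}+K^{-5/4}+O(K^{-3/2}),\qquad\mathbb E(\ell_0-1)^2=\frac\omega{4K}+O(K^{-3/2}).$$
Expanding $g$ at 1 gives $\mathbb Eg(\ell_0)=K^{-5/4}+O(K^{-3/2})$.

The exceptional events, including that of Assumption 2, have total probability $O(K^{-6}+T^{-c})$. Outside them the cap has order $\sigma\ln T$ and is inactive. The coverage probability is therefore at least
$$1-\alpha+2z\phi(z)K^{-5/4}-O(K^{-3/2}+T^{-c}).$$
This exceeds $1-\alpha$ for large $T$, uniformly over $\mathcal P$.

It remains to bound the length under $P_\theta$. Given any $F$, the variable $Q_1([p])$ is the squared norm of a spherical Gaussian vector in dimension $mT\ge4$, whose mean has squared norm $m\|F\|^2$. Superharmonicity of $\|x\|^{-2}$ gives $\mathbb E(1/Q_1([p])\mid F)\le1/(m\|F\|^2)$. The cap therefore ensures $\mathbb E\ell^2\le(\ln T/z)^2$. By the Cauchy–Schwarz inequality, the exceptional events contribute $o(1/K)$ to $\mathbb E\ell$. Consequently
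$$\mathcal E(I)\le(1+o(1))\frac{z^2\omega}{8K}.$$

Under $P_\theta$ we have $P=\mathbf I$ and $\varsigma_i^2=1/d$, so
$$\omega=\frac{d-1}d\cdot\frac2{\lambda^2}\quad\text{(one round)},\qquad\omega=\frac{d-1}d\cdot\frac{1+\lambda}\lambda\quad\text{(two rounds)}.$$
Thus $K/\omega$ is asymptotic to $N\ln2/(d-1)$ multiplied by
$$\frac{\lambda^2}{L_\lambda+2\eta}\qquad\text{or}\qquad\frac{2\lambda}{(1+\lambda)(L_\lambda+2\eta)},$$
respectively. Let $\eta\downarrow0$. Then maximize over $\lambda$ in the first case, and let $\lambda\downarrow0$ in the second. Each expression tends to the corresponding $\gamma$. ∎

### A.3 Proof of Theorem 1

Proposition 2 with $d=s$ gives the upper bound, since $\nu=2J$.

For the lower bound, let $A_i$ equal $\mathbf w\mathbf 1_m^\top/\sqrt m$ on column block $i$ and zero elsewhere. Then $A_0^\top A_i=s^{-1/2}$, so $\beta_*=1$. Also $\|\mathbf M\|_1=\max_l|w_l|\,\|\mathbf w\|_1\le2$. Proposition 1 applies. ∎

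### A.4 Proof of Theorem 2

(a) Here $d=1$. Run step 1 of Algorithm 1 and use the half-length $z\hat\sigma_1(1+T^{-c_2})$, with the same cap. Let $c\le c_0$ be an exponent for Lemma 4, and choose $0<c_2<c/2$. The coverage probability is at least $\Psi(z(1+T^{-c_2}))-O(T^{-c})$, which exceeds $1-\alpha$ for large $T$. The bound on $\mathbb E\ell^2$ in the proof of Proposition 2 gives $\mathcal E(I)\le O(T^{-c_2}+T^{-c/2}\ln T)$.

(b) Proposition 2 with $d=2$ gives the upper bound.

For the lower bound, let $L$ be the union of the first $\lfloor s/2\rfloor$ column blocks, and put
$$A_1=\mathbf e_1\mathbf 1_L^\top/\sqrt{|L|},\qquad A_2=-\mathbf e_2\mathbf 1_{L^c}^\top/\sqrt{|L^c|}.$$
The two supports share neither a row group nor a column block, so no node meets both. Moreover,
$$\|\mathbf M\|_1=\sqrt{|L^c|/|L|}\le\sqrt2,\qquad\beta_*^2=\frac{|L||L^c|}{q^2}=\frac{\lfloor s^2/4\rfloor}{s^2}\ge\frac29 .$$
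Proposition 1 applies with $d=2$. ∎

### A.5 Proof of Theorem 3

Reveal $F$ and the deviations of the errors from their means within each row and column block. The law of these variables does not depend on $\boldsymbol\tau$. What remains private to node $i$ is
$$X_{it}^{(l)}=m^{-1/2}\sum_{h\in\text{block }i}e_{t,lh}.$$
The arrays $X^{(l)}\sim\mathcal N_{\tau_l/(s-1)}$ are independent of each other and of the revealed variables.

Give the $\tau_l$ independent priors with density $\delta^{-1}\cos^2(\pi\tau/2\delta)$ on $[-\delta,\delta]$. This density has Fisher information $\pi^2/\delta^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error for $\tau_l$ below by $(\mathbb EJ_l+\pi^2/\delta^2)^{-1}$, where the expectation is over the prior. Average over $l$, use the convexity of $x\mapsto1/x$, and apply Lemma 2. ∎

### A.6 Proof of Theorem 4

It suffices to verify Assumption 2. Since $\mathrm{var}(F_t)=O(T)$, Gaussian tail bounds give $\max_tF_t^2\le T^{5/4}$ with probability $1-O(1/T)$.

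The sum $\sum_tF_t$ is normal with variance of order $T^3$, because the long-run variance of the increments is positive. Hence
$$\|F\|^2\ge\Big(\sum_tF_t\Big)^2\Big/T\ge T^{3/2}$$
with probability $1-O(T^{-1/4})$. On the intersection of the two events, $T^{3/2}\le\|F\|^2\le T^{9/4}$ and $\max_tF_t^2\le T^{-1/4}\|F\|^2$. ∎
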